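# THE LEADING CONSTANT AND THE PENALTY IN SELECTING THE NON ZERO COMPONENTS OF A GAUSSIAN VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Gaussian vector of length $n$ with unknown variance is estimated by keeping some coordinates and setting the others to zero. Oracle inequalities bound the Kullback risk of such a rule by $A$ times the bias of a model of dimension $k$, plus a penalty. We determine the smallest possible penalty for every $A\ge1$, to first order as $k/n\to0$. For $A=1+(k/n)^\alpha$, it is $k\log(n/k)$ multiplied by $1$ if $\alpha\le1/4$, by $(2+4\alpha)/3$ if $1/4\le\alpha\le1$, and by $2$ if $\alpha\ge1$. The factor $2$ also holds for $A=1$, where penalised likelihood comes arbitrarily close to it. When $1/4<\alpha<1$ and $k$ is a power of $n$, no likelihood criterion with a non-negative dimension penalty is optimal, if its remainder at the empty model is at most $k$.

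**Mathematics Subject Classification.** 62G05, 62C20.

**Keywords and phrases.** Kullback risk, model selection, sharp oracle inequality, lower bound.

## Introduction

We observe
$$X=m+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$
where $m\in\mathbb R^n$ and $\tau>0$ are unknown. For $J\subset\{1,\dots,n\}$, let $k_J$ be the cardinality of $J$, and let $x_J$ be obtained from $x$ by setting the coordinates outside $J$ to zero. We write $\|x\|_n^2=\|x\|^2/n$, $k_n=\lfloor n/2\rfloor$ and $\mathcal J=\{J:k_J\le k_n\}$. The loss is the Kullback–Leibler divergence
$$\mathcal K(g,\sigma^2)=\frac n2\Big\{\log\frac{\sigma^2}{\tau^2}-1+\frac{\tau^2+\|m-g\|_n^2}{\sigma^2}\Big\}.$$

A *selection rule* is a data-dependent set $\bar J$. Its loss is that of the associated maximum likelihood estimator, $\mathcal K(\bar J)=\mathcal K(X_{\bar J},\|X_{\bar J^c}\|_n^2)$. The bias of the model $J$ is the smallest divergence within that model. We set
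$$B(J)=\frac n2\log\Big(1+\frac{\|m_{J^c}\|_n^2}{\tau^2}\Big),\qquad B_k=\min_{k_J\le k}B(J).$$

Huet [7] proved, for a penalised likelihood rule, an inequality of the form
$$\mathrm E\,\mathcal K(\bar J)\le\inf_{J\in\mathcal J}\{A\,B(J)+p(k_J)\},\tag{1}$$
with the expectation restricted to an event of large probability. There $A=2C/(C-1)$ for some $C>1$, and $p(k)$ is of order $k\log(n/k)$. We ask how far $A$ and $p$ can be reduced together, by any selection rule. The quantity of interest is therefore
$$p_n^*(k,A)=\inf_{\bar J}\ \sup_{m,\tau}\ \{\mathrm E\,\mathcal K(\bar J)-A\,B_k\}.$$
Put $L=\log(n/k)$ and $H=\log\{1/(A-1)\}$, with $H=\infty$ when $A=1$, and define
$$\psi_A(k)=\begin{cases}L&\text{if }H\le L/4,\\ (2L+4H)/3&\text{if }L/4\le H\le L,\\ 2L&\text{if }H\ge L.\end{cases}$$
Our main result is that $p_n^*(k,A)\sim k\,\psi_A(k)$ as $k/n\to0$, uniformly in $A\ge1$.

Theorem 2.1 gives the lower bound, which also covers rules that know $\tau$, $k$ and $A$. Theorem 2.2 shows that the criterion of [7], with suitable constants, satisfies (1) with $A=1$ and without restriction to an event. In Theorem 2.3 we add one step to that criterion and obtain a rule that is nearly optimal for all $A$ at once. Theorem 2.5 shows that, in the middle range and for $k$ a power of $n$, a better choice of penalty function cannot replace this step. Earlier work is discussed in Section 3.

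## 1. The method

Let $Y_1>\dots>Y_n$ be the ordered values of the $|X_i|$, and let $J_j$ be the set of indices of the $j$ largest. Put
$$R_j=\|X_{J_j^c}\|^2,\qquad N(t)=\#\{i:|X_i|\ge t\}.$$
The rule $\widehat J=J_{\widehat k}$ of [7] minimises over $\mathcal J$ the criterion
$$\operatorname{crit}(J)=\frac n2\log\|X_{J^c}\|_n^2+\operatorname{pen}(k_J).\tag{2}$$
Unless stated otherwise, $\operatorname{pen}(0)=0$ and
$$\operatorname{pen}(k)=\frac n2\Big\{c_1\log\frac nk+c_2\Big\}\frac k{n-k}.\tag{3}$$
The variance estimator is $\widehat\tau^2=R_{\widehat k}/n$.

We call a threshold $t$ *safe* if
$$t\ge\sqrt{c_2}\,\widehat\tau,\qquad N(t)\le k_n,\qquad N(t-\widehat\tau)\le N(t)\exp\Big(\frac{2t}{c_1\widehat\tau}\Big).\tag{4}$$
Let $\widetilde k$ be the largest of $\widehat k$ and the numbers $N(t)$ with $t$ safe. The *enlarged rule* is $\widetilde J=J_{\widetilde k}$. If $t$ is safe and $N(t)=j\ge1$, then $Y_j$ is safe, so only the order statistics have to be inspected.

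We shall often use two elementary facts, valid for every $\bar J$ and $\sigma^2$:
$$\mathcal K(X_{\bar J},\sigma^2)\ge\frac n2\log\Big(1+\frac{\|m-X_{\bar J}\|_n^2}{\tau^2}\Big),\tag{5}$$
$$\|m-X_{\bar J}\|^2=\|m\|^2+\sum_{i\in\bar J}X_i(X_i-2m_i).\tag{6}$$

Equation (6) motivates (4). Take $\tau=1$, a fixed threshold $t$, and $\nu(t)=\mathrm EN(t)$. By the degrees of freedom formula for hard thresholding [12], the sum in (6) has expectation at most $-(t^2-2)\nu(t)-2t\nu'(t)$. Thresholding therefore does no harm at a point where $\log\nu$ decreases at a rate somewhat below $t/2$.

## 2. Theorems

### 2.1. Control of the Kullback risk

**Theorem 2.1.** *For each $\delta>0$ there is $L_0$ with the following property. Let $1\le k\le ne^{-L_0}$, $A\ge1$ and $\tau>0$. Let $\bar J$ be any selection rule and $\bar\tau^2$ any positive estimator, both possibly randomised and depending on $(k,A,\tau)$. Then*
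$$\sup_{m\in\mathbb R^n}\big\{\mathrm E\,\mathcal K(X_{\bar J},\bar\tau^2)-A\,B_k\big\}\ge(1-\delta)\,k\,\psi_A(k).$$

In the next statements, terms that contain the factor $k_J$ are zero when $J=\emptyset$.

**Theorem 2.2.** *Let $c_1>4$, and let $c_2$ exceed a constant that depends only on $c_1$. There is $\kappa=\kappa(c_1,c_2)$ such that, for $\bar J=\widehat J$ or $\widetilde J$, all $n\ge20$ and all $(m,\tau)$,*
$$\mathrm E\,\mathcal K(\bar J)\le\inf_{J\in\mathcal J}\Big\{B(J)+\frac{k_J}2\Big(\sqrt{c_1\log(n/k_J)}+\kappa\Big)^2\Big\}+\kappa .$$

**Theorem 2.3.** *For each $\delta>0$ there are constants $c_1,c_2,\kappa$ such that, for all $n\ge20$, all $(m,\tau)$ and all $A\ge1$,*
$$\mathrm E\,\mathcal K(\widetilde J)\le\inf_{J\in\mathcal J}\big\{A\,B(J)+(1+\delta)\,k_J\psi_A(k_J)+\kappa k_J\big\}+\kappa .$$

Theorems 2.1 and 2.3 give the announced result.

**Corollary 2.4.** *If $k\ge1$ and $k/n\to0$, then $p_n^*(k,A)/\{k\psi_A(k)\}\to1$, uniformly in $A\ge1$.*

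We add three comments.

1. *The price of $A=1$.* Selection can reach the leading constant one, and this doubles the penalty. The usual penalty $k\log(n/k)$ is compatible with $A=1+(k/n)^{1/4}$, and with no larger exponent.

2. *The least favourable means.* By (6), keeping $X_i$ is useful only if the posterior mean of $m_i$ goes beyond $X_i/2$. We hide $k$ large components among many moderate ones, whose posterior mean stays just below this limit. The moderate components cannot be kept with profit. They give the observations a tail close to $e^{-y^2/4}$ instead of $e^{-y^2/2}$, which explains the factor two. They also add to the bias, so $A-1$ limits their number. This produces the middle range of $\psi_A$.

3. *The constants.* The value of $c_2$ given by the proof is very large. The theorems identify first-order terms and are not a calibration for practical use.

### 2.2. The limits of penalisation

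**Theorem 2.5.** *(i) Let the penalty be (3), with $0\le c_1<4$ and $c_2\ge0$. There are $A>1$ and $c>0$ such that, for $n$ large,*
$$\sup_m\{\mathrm E\,\mathcal K(\widehat J)-A\,B_0\}\ge cn .$$

*(ii) Fix $0<\alpha_0<1$ and $1/4<\alpha<1$. Put $k=\lceil n^{\alpha_0}\rceil$ and $A=1+(k/n)^\alpha$. For each $n$, let $\widehat J$ minimise (2) over $\mathcal J$, where $\operatorname{pen}$ is any deterministic non-negative function with $\operatorname{pen}(0)=0$. If*
$$\mathrm E\,\mathcal K(\widehat J)\le\min\{A\,B_0+k,\ A\,B_k+p_n\}\quad\text{for all }(m,\tau),\tag{7}$$
*then $\liminf p_n/\{k\log(n/k)\}\ge\min(4\alpha,2)$.*

By part (i) and Theorem 2.2, $c_1=4$ is the critical value for the leading constant one. In particular, the constants $c_1=2$, $c_2=4$ proposed in [7] do not give $A=1$ with a remainder $o(n)$.

For large $n$, the rule $\widetilde J$ satisfies (7) with $p_n/\{k\log(n/k)\}$ arbitrarily close to $(2+4\alpha)/3$. This is strictly less than the bound in part (ii). At $\alpha=1/2$, penalisation loses a factor $3/2$.

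### 2.3. Control of the quadratic risk

**Theorem 2.6.** *Under the assumptions of Theorem 2.1,*
$$\sup_m\Big\{\mathrm E\|m-X_{\bar J}\|^2-A\min_{k_J\le k}\|m_{J^c}\|^2\Big\}\ge2(1-\delta)\tau^2k\,\psi_A(k).$$
*Under those of Theorem 2.2, for every $J\in\mathcal J$,*
$$\mathrm E\|m-X_{\widehat J}\|^2\le\|m_{J^c}\|^2+\big(\tau^2+\|m_{J^c}\|_n^2\big)\Big\{k_J\big(\sqrt{c_1\log(n/k_J)}+\kappa\big)^2+\kappa\Big\}.$$

## 3. Comparison with other criteria

### 3.1. Penalised criteria

The closest upper bounds are those of Huet [7] and of Baraud, Giraud and Huet [2], which follow the work of Birgé and Massart [3, 4] for known variance. Their leading constants exceed one. For instance, the quadratic bound of [2] has the factor $K/(K-1)$ for a penalty proportional to $K$, so the penalty diverges as this factor tends to one. That paper also gives an analogue for the Kullback loss. The results of [2–4] cover general collections of models, while ours use the coordinate structure of $\mathcal J$.

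The minimal penalties of [2, 4] concern overfitting by a given criterion, and they correspond to $c_1=2$. The same constant appears in the study of sharp minimaxity over sparse classes [1, 13]. Those results do not describe the excess of the risk over the bias when the bias dominates.

A penalty twice as large arises from the covariance inflation criterion of Tibshirani and Knight [11]; see [1, Sect. 1.9]. Theorems 2.2 and 2.5 give that constant an optimality property.

### 3.2. Mixing and threshold estimators

Leung and Barron [9] obtain the leading constant one by averaging least squares estimators, when $\tau$ is known. Giraud [6] treats an unknown variance, with leading constant $1+1/(2n\log n)$, when all models lie in a fixed proper subspace. Both results concern the quadratic risk, and neither procedure selects a model.

Selection is known to be worse than averaging for suitably chosen dictionaries; see Rigollet and Tsybakov [10, Th. 2.1]. There the order of the remainder changes. For the collection $\mathcal J$, only its constant changes.

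This change is due to selection itself. If $\tau$ and $k$ are known, soft thresholding at $\tau\sqrt{2L}$ has quadratic risk at most $\|m_{J^c}\|^2+2\tau^2k(L+1)$ whenever $k_J\le k$ [5, 8]. By Theorem 2.6, every selection rule needs $(4-o(1))\tau^2kL$.

Placing one large component in each of $k$ blocks, as we do in Section 4, is a classical device [8]. The new ingredient of the lower bound is the law of the remaining components.

## 4. Proof of Theorem 2.1

In all proofs we take $\tau=1$, by scaling. We write $\phi$ and $\bar\Phi$ for the standard Gaussian density and upper tail, and we put
$$P=n+\|m-X_{\bar J}\|^2 .$$
Here it suffices to argue along an arbitrary sequence with $L\to\infty$.

Let $\pi$ be a symmetric law, and let $Z\sim\pi$ be independent of $\varepsilon_1$. Denote by $f$ the density of $Z+\varepsilon_1$, and set $\mu(y)=\mathrm E(Z\mid Z+\varepsilon_1=y)$. For $0<\beta\le1$, we call $\pi$ *$\beta$-shrinking* if $\mathrm EZ^4\le3$ and
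$$0\le2y\mu(y)\le(1-\beta)y^2\quad\text{for all }y.$$

**Proposition 4.1.** *Fix $\beta,\delta'>0$ and let $L\to\infty$. Suppose that $\pi$ is $\beta$-shrinking, that $s=(1-k/n)\mathrm EZ^2\to0$, and that $\lambda\to\infty$ with $\lambda^2\le4L$. Suppose also that $f\ge e^{-(1-\delta')L}$ on $\mathcal I=[\lambda-\sqrt\lambda,\lambda+\sqrt\lambda]$. Then there is a prior on $m$ under which, uniformly over all rules,*
$$\mathrm EB_k\le\frac n2\log(1+s),\qquad \mathrm E\,\mathcal K(X_{\bar J},\bar\tau^2)\ge\frac n2\log(1+s)+(1-o(1))\frac{k\lambda^2}2 .$$

**Lemma 4.2.** *Fix $0<u<1/2$. For every large $a$ there is a $(1/2-u)$-shrinking law such that*
$$\mathrm EZ^2\le e^{-3a^2/2},\qquad f(y)\ge c\exp\Big\{-\frac{a^2+2a}{2u}-\frac{(1-u)y^2}2\Big\},$$
*where $c>0$ depends only on $u$.*

We first deduce the theorem. Let $0<\delta<1$, $\psi=\psi_A(k)$ and $\lambda^2=2(1-\delta)\psi$. Whenever the proposition applies, the supremum in the theorem is at least
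$$(1-\delta-o(1))k\psi-(A-1)ns/2 .\tag{8}$$

If $H\le L/4$, take for $\pi$ the Dirac mass at zero. Then $s=0$, and $\log(1/f)\le(1-\delta+o(1))L$ on $\mathcal I$.

If $H>L/4$, take the law of Lemma 4.2 with
$$a^2=L-\psi/2+\sqrt L=\tfrac23(L-H)_++\sqrt L .$$
Then $s\to0$ and $(A-1)ns\le k$. On $\mathcal I$,
$$\log(1/f)\le(1-u)(1-\delta)\psi+\frac{L-\psi/2}{2u}+o(L).$$
At $u=1/2$, the first two terms add up to $L-\delta\psi/2\le(1-\delta/2)L$. Since $1\le\psi/L\le2$, some $u<1/2$ depending only on $\delta$ makes the proposition applicable with $\delta'=\delta/4$.

In both cases (8) proves the theorem, because $\delta$ is arbitrary. ∎

### 4.1. Proof of Proposition 4.1

Form $k$ disjoint blocks of $d=\lfloor n/k\rfloor$ indices. Draw one index uniformly from each block, independently, and call the resulting set $J$. Put $m_i=\lambda$ on $J$, and draw the other components independently from $\pi$. Jensen's inequality gives the bound on $\mathrm EB_k$.

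**First step.** Let $\Lambda(y)=\phi(y-\lambda)/f(y)$. Within a block,
$$w_i=\mathrm{pr}(i\in J\mid X)=\frac{\Lambda(X_i)}{\sum_j\Lambda(X_j)},$$
the sum running over that block. Outside the blocks, $w_i=0$. The posterior mean of $m_i$ is $\bar m_i=w_i\lambda+(1-w_i)\mu(X_i)$. Since $\pi$ is $\beta$-shrinking,
$$X_i(2\bar m_i-X_i)\le2w_i\lambda X_i-\beta X_i^2\le\lambda^2w_i^2/\beta .$$
By (6), we get $P\ge V=n+\|m\|^2-\Gamma-\xi$, where
$$\Gamma=\frac{\lambda^2}\beta\sum_iw_i^2\le\frac{k\lambda^2}\beta,\qquad \xi=2\sum_{i\in\bar J}X_i(m_i-\bar m_i),\qquad\mathrm E\xi=0 .$$

**Second step.** Consider one block, and let $I$ be the index drawn from it. The sum of the $w_i^2$ over this block has expectation $\mathrm Ew_I$. On $\mathcal I$ we have $\Lambda\le M=e^{(1-\delta')L}=o(d)$.

Given $I$, the sum $\sum_{j\ne I}\Lambda(X_j)\mathbb 1\{X_j\in\mathcal I\}$ has mean $(1-o(1))d$ and variance at most $dM$. With probability tending to one, it exceeds $d/2$ and $X_I\in\mathcal I$, so that $w_I\le2M/d$. Hence $\mathrm E\Gamma=o(k\lambda^2)$ and
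$$\mathrm EV=n(1+s)+(1-o(1))k\lambda^2 .\tag{9}$$

**Third step.** Conditional expectation minimises the mean square error, so
$$\mathrm E\xi^2\le4\,\mathrm E\Big[\sum_{i\in\bar J}X_i\{m_i-\mu(X_i)\}\Big]^2 .$$
Given $(X,J,\bar J)$, the terms with $i\notin J$ are independent and centred. Their sum has second moment $O(n)$. The sum over $i\in J\cap\bar J$ has second moment $O(k^2\lambda^4)$. Also $\operatorname{Var}\|m\|^2\le3n$. Therefore $\operatorname{Var}V=O(n+k^2L^2)$.

Put $v=\mathrm EV\ge n$. We have
$$\log\max(V,n)\ge\log v+\frac{V-v}v-\frac{(V-v)^2}{2n^2}.$$
For $V\ge n$ this is Taylor's formula. It extends to $V<n$ because the right-hand side increases in $V$ on $(-\infty,v]$. As $P\ge\max(V,n)$, inequality (5) gives
$$\mathrm E\,\mathcal K(X_{\bar J},\bar\tau^2)\ge\frac n2\log\frac vn-O\Big(1+\frac{k^2L^2}n\Big).$$
The last term is $o(k\lambda^2)$, and (9) completes the proof. ∎

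### 4.2. Proof of Lemma 4.2

Put $v=u/(1-u)<1$ and $\omega=\exp\{-(a^2+2a)/(2u)\}$. Let $\pi$ be proportional to the sum of a unit mass at zero and the measure
$$\omega\,e^{-z^2/(2v)}\mathbb 1\{|z|\ge a\}\,dz .$$
Since $\omega\le e^{-a^2-2a}$, the moment bounds hold for large $a$, and the normalising constant lies in $[1,2]$. With
$$Q(y)=1+\omega\int_{|z|\ge a}e^{zy-z^2/(2u)}dz,$$
we have $f\ge\phi Q/2$ and $\mu=Q'/Q$. The function $Q$ is even and convex. Thus $y\mu(y)\ge0$, and it suffices to consider $y\ge0$.

Set $y_1=(a+1)/u$. Direct integration gives
$$Q'(y)-uyQ(y)=u\{2e^{-ay_1}\sinh(ay)-y\}.$$
The right-hand side is convex on $[0,\infty)$, vanishes at $0$ and is negative at $y_1$. So $\mu(y)\le uy$ on $[0,y_1]$.

For $y\ge y_1$, the integrand in $Q$ increases on $[a,a+1]$, whence $Q(y)\ge e^{a(y-y_1)}$. It follows that $\mu(y)\le uy+u\le uy(1+1/y_1)$. For large $a$, the law $\pi$ is therefore $(1/2-u)$-shrinking.

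Finally, if $uy\ge a$, integration over $z\ge uy$ gives $Q(y)\ge c\,\omega e^{uy^2/2}$. If $uy<a$, then $\omega e^{uy^2/2}\le1\le Q(y)$. This proves the bound on $f$. ∎

## 5. Proof of Theorem 2.2

Choose $h\in(0,1)$ with $c_1h^3>4$, and then $\gamma$ and $\rho$ such that
$$\frac2{c_1h^2}<\gamma<\rho h<\frac h2 .$$
Let $t_0$ be a large constant depending only on $c_1$, and assume $c_2\ge c_1+100t_0^2$. The letter $\kappa$ denotes constants depending only on $(c_1,c_2)$.

Fix $J\in\mathcal J$, and let $\bar J=J_{\bar k}$ be $\widehat J$ or $\widetilde J$. Put
$$k=k_J,\quad\sigma^2=1+\|m_{J^c}\|_n^2,\quad S_J=\|X_{J^c}\|^2,\quad S=R_{\bar k},\quad D=J\setminus\bar J,\quad F=\bar J\setminus J .$$

**Proposition 5.1.** *If $k\le n/8$, then*
$$\|X_D\|^2\le k(c_1L+\kappa)S_J/n,\tag{10}$$
$$\mathrm E\,\mathcal K(\bar J)\le B(J)+\frac12\Big\{\frac{(\mathrm E\|X_D\|^2)^{1/2}}\sigma+\sqrt k\Big\}^2+\kappa(k+1).\tag{11}$$

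Since $\mathrm ES_J\le n\sigma^2$, this proves the required bound when $k\le n/8$.

For larger $k$ a rough bound suffices. Comparing the criterion at $\widehat J$ and at $J$ gives
$$R_{k_n}\le S\le n\widehat\tau^2\le S_Je^{2\operatorname{pen}(k)/n}\le S_J(1+\kappa kL/n)\le\kappa S_J .\tag{12}$$
The identity $m-X_{\bar J}=X_{\bar J^c}-\varepsilon$ gives
$$P\le n+2\|\varepsilon\|^2+2S,\qquad S\le2(P-n)+2\|\varepsilon\|^2 .\tag{13}$$
Moreover,
$$\mathcal K(\bar J)-B(J)=\frac n2\Big\{\log\frac S{n\sigma^2}+\frac PS-1\Big\}.\tag{14}$$
By (12), (13) and the moment bound of Lemma 9.2, for every $J\in\mathcal J$,
$$\mathrm E\{\mathcal K(\bar J)-B(J)\}_+^2\le\kappa n^2 .\tag{15}$$
This settles the case $k>n/8$. ∎

### 5.1. Proof of Proposition 5.1

Let $\Omega$ be the event on which
$$\begin{gathered}\|\varepsilon\|^2\le2n,\qquad S_J\le2n\sigma^2,\qquad\sum_i\varepsilon_i^2\mathbb 1\{\varepsilon_i^2>t_0\}\le n/t_0,\\ R_{k_n}\ge n/100,\qquad R_j\ge h^2n\ \text{ for all }j\le n/t_0^2 .\end{gathered}\tag{16}$$
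By (15) and Lemma 9.2, $\Omega^c$ contributes at most $\kappa$ to $\mathrm E\{\mathcal K(\bar J)-B(J)\}$. The next lemma is proved in Section 5.2.

**Lemma 5.2.** *On $\Omega$, if $\bar k\ge1$, then $t=Y_{\bar k}$ satisfies $t\ge t_0$ and $N(t-h)\le\bar k\,e^{\gamma t}$.*

**First step: the omitted components.** Put $\ell(x)=c_1\log(n/x)+c_2$. Differentiating (3), we find for $0<x\le n/2$ that
$$\ell(x)-c_1\le2\operatorname{pen}'(x)\le\frac{n^2\ell(x)}{(n-x)^2}\le c_1\log\frac nx+\kappa .\tag{17}$$
For $\widehat k<j\le k_n$, the definition of $\widehat k$ gives
$$R_{\widehat k}-R_j\le R_{\widehat k}\log(R_{\widehat k}/R_j)\le2\widehat\tau^2\{\operatorname{pen}(j)-\operatorname{pen}(\widehat k)\}.\tag{18}$$

If $\widehat k+k\le k_n$, then (17) and (18) give
$$\|X_D\|^2\le R_{\widehat k}-R_{\widehat k+k}\le\widehat\tau^2k(c_1L+\kappa).$$
Inequality (10) follows from (12), because $kL^2/n\le1$. If $\widehat k+k>k_n$, then $\widehat J\setminus J$ has at least $n/4$ elements. In that case $X_i^2\le4S_J/n$ for every $i\in D$, and (10) holds again.

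**Second step: the added components.** We have
$$P=n\sigma^2+U-G,\qquad U=\|X_D-\varepsilon_J\|^2,\qquad G=\sum_{i\in F}(X_i^2-2\varepsilon_iX_i).\tag{19}$$
We work on $\Omega$. Suppose that $\bar k\ge1$, and let $t=Y_{\bar k}$.

If $\varepsilon_i\operatorname{sign}(X_i)<\rho t$, the $i$th term of $G$ is at least $(1-2\rho)X_i^2$. Every other term is at least $X_i^2/2-2\varepsilon_i^2$. By Lemmas 5.2 and 9.1, the $\varepsilon_i^2$ in these other terms add up to at most $\bar k+W$, where $W\ge0$ and $\mathrm EW\le1$.

Put $\theta=\frac12\min(1-2\rho,1/2)$. Since $\bar k\le k+\|X_F\|^2/t_0^2$, we obtain for large $t_0$
$$G\ge\theta\|X_F\|^2-2k-2W .\tag{20}$$
This is also true when $\bar k=0$.

**Third step: the variance estimator.** On $\Omega$, (13) gives $P\le502S$ and $S\le4P$. By (14), either $\mathcal K(\bar J)\le B(J)$ or $S\ge e^{-501}n\sigma^2$. Consider the second case.

The inequality $x-1-\log x\le(x-1)^2/x$, applied to $x=P/S$, gives
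$$\mathcal K(\bar J)-B(J)\le\frac{U-G}{2\sigma^2}+\frac{n(P-S)^2}{2PS}.$$
Since $S=S_J+\|X_D\|^2-\|X_F\|^2$, we have
$$P-S=\zeta-2\langle\varepsilon_J,X_D\rangle+2\langle\varepsilon_F,X_F\rangle,\qquad\zeta=n\sigma^2-S_J+\|\varepsilon_J\|^2 .$$
Hence, for an absolute constant $C$,
$$\frac{n(P-S)^2}{2PS}\le\frac C{n\sigma^4}\big(\zeta^2+\|\varepsilon_J\|^2\|X_D\|^2+\|\varepsilon_F\|^2\|X_F\|^2\big).$$

The set $F$ has at most $S_J/t_0^2$ elements, so (16) gives $\|\varepsilon_F\|^2\le3n\sigma^2/t_0$. If $t_0\ge6C/\theta$, the last product is absorbed by the term $\theta\|X_F\|^2$ in (20). Thus
$$\mathcal K(\bar J)-B(J)\le\frac U{2\sigma^2}+k+W+\frac C{n\sigma^4}\big(\zeta^2+\|\varepsilon_J\|^2\|X_D\|^2\big).$$
The right-hand side is non-negative, so the bound holds on all of $\Omega$.

We now take expectations. We have $\mathrm E\zeta^2\le4k^2+4n\sigma^2$. By (10) and the independence of $\varepsilon_J$ and $S_J$,
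$$\mathrm E\|\varepsilon_J\|^2\|X_D\|^2\le\sigma^2k^2(c_1L+\kappa)\le\kappa\sigma^2nk .$$
Finally $(\mathrm EU)^{1/2}\le(\mathrm E\|X_D\|^2)^{1/2}+\sqrt k$, and (11) follows. ∎

### 5.2. Proof of Lemma 5.2

Suppose first that $\bar k=\widehat k$. Comparing the criterion at $\widehat k$ and $\widehat k-1$, and using (17), we get
$$t^2\ge\widehat\tau^2\{\ell(\widehat k)-c_1\}\ge(c_2-c_1)/100\ge t_0^2 .\tag{21}$$
Choose $\gamma_1$ with $2/(c_1h^2)<\gamma_1<\gamma$, and put $j=\lceil\widehat ke^{\gamma_1t}\rceil$. If $j>n/t^2$, then
$$N(t-h)\le n\le2t^2\widehat ke^{\gamma_1t}\le\widehat ke^{\gamma t}.$$

Otherwise $j\le k_n$, and $\widehat\tau\ge h$ by (16). Inequality (18) gives
$$Y_j^2\le\widehat\tau^2\ell(j)\,\frac j{j-\widehat k}\,\frac n{n-j}\le\widehat\tau^2\ell(j)\Big(1+\frac3{t^2}\Big).$$
By (21), $\widehat\tau^2\ell(j)\le t^2-c_1h^2(\gamma_1t-1)$. Since $c_1h^2\gamma_1>2$, we obtain $Y_j^2<(t-1)^2$ when $t_0$ is large. Hence $N(t-h)\le j-1\le\widehat ke^{\gamma t}$.

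Suppose now that $\bar k=\widetilde k>\widehat k$. Then $t$ is safe, so $t\ge\sqrt{c_2}/10\ge t_0$. If $\widetilde k>n/t_0^2$, then $N(t-h)\le n\le\widetilde ke^{\gamma t}$. Otherwise $\widehat\tau\ge h$, and the conclusion follows from (4). ∎

## 6. Proof of Theorem 2.3

Fix a small $\eta>0$. Put $r=1+\eta$ and $c_1=4r$, and take $c_2$ as in Theorem 2.2. We keep the notation of Section 5, with $\bar J=\widetilde J$ and $\psi=\psi_A(k)$. The symbol $O(\eta)$ stands for a quantity bounded by an absolute multiple of $\eta$.

Theorem 2.2 covers $k=0$ and every bounded range of $L$. It is therefore enough to show that, along any sequence with $L\to\infty$, we eventually have
$$\mathrm E\,\mathcal K(\widetilde J)\le A\,B(J)+k\{\psi+O(\eta)L\}.\tag{22}$$

**First step: reduction to a small bias.** Define $x\ge0$ by $x^2=4L-2\psi$, so that $x^2\le2L\le2\psi$. Theorem 2.2 gives
$$\mathrm E\,\mathcal K(\widetilde J)\le B(J)+(2r+o(1))kL .$$
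This proves (22) if $x^2\le\eta L$, or if $(A-1)B(J)\ge kL$.

In the remaining case, $\eta L<x^2\le\frac83(L-H)$ and
$$B(J)\le kLe^H\le nLe^{-3x^2/8}=o(n).$$
Thus $\sigma\to1$ and $\|m_{J^c}\|^2\le3B(J)$. The number $n_1$ of indices with $|m_i|>1$ is then at most $4nLe^{-3x^2/8}$.

We shall prove that, with probability tending to one,
$$\|X_D\|^2\le k\{2\psi+O(\eta)L\}.\tag{23}$$
By (10) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(kL)$ to $\mathrm E\|X_D\|^2$. So (23) and (11) imply (22).

With probability tending to one, $\widehat\tau\le r$ by (12), and $N(x)\le k+S_J/x^2\le k_n$. A threshold $t\ge x$ with $N(t)>\widetilde k$ then satisfies the first two conditions in (4), and must violate the third. With $g=1/(2r^2)$, this gives
$$N(t)\le e^{-gt}N(t-r)\qquad\text{whenever }t\ge x\text{ and }N(t)>\widetilde k .\tag{24}$$
If $N(x+r)\le\widetilde k$, then $\|X_D\|^2\le k(x+r)^2$ and (23) holds. We may therefore restrict attention to outcomes with
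$$N(x+r)\le e^{-gx}N(x).\tag{25}$$

**Second step: a bound on $N(x)$.** Put $g'=g/r^2$. Write $N=N_0+N_1$, where $N_1$ counts the indices with $|m_i|\ge(1-g')x$. Then
$$\mathrm EN_0(x)\le ne^{-(x-1)^2/2}+n_1e^{-(g'x)^2/2}\le n\exp\{-x^2/2+O(\eta)L\}.$$

Let $\nu=\mathrm EN_1(x)$. By log-concavity, the ratio $\bar\Phi(z+r)/\bar\Phi(z)$ decreases in $z$. Hence, for some $c>0$,
$$\mathrm EN_1(x+r)\ge\frac{\bar\Phi(g'x+r)}{2\bar\Phi(g'x)}\,\nu\ge c\,e^{-gx/r}\nu .$$

If $\nu\ge e^x$, Chebyshev's inequality shows that $N_1(x)\le2\nu$ and $N_1(x+r)\ge4e^{-gx}\nu$ with probability tending to one. Together with (25), this gives $N_1(x)\le N(x)/2$, and so $N(x)\le2N_0(x)$. If $\nu<e^x$, then $N_1(x)\le Le^x=e^{o(L)}$ with probability tending to one.

Note that $ne^{-x^2/2}\ge k\ge1$. In both cases, Markov's inequality shows that, outside an event of vanishing probability, (25) implies
$$N(x)\le M=n\exp(-x^2/2+C\eta L),$$
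where $C$ is an absolute constant. We have $M\ge k$.

**Third step: the omitted order statistics.** Let $j>\widetilde k$ with $Y_j\ge x+r$, and put $l=\lfloor(Y_j-x)/r\rfloor$. Applying (24) at $x+r,\dots,x+lr$ gives
$$j\le N(x+lr)\le M\exp\Big[-\frac g{2r}\{(x+lr)^2-x^2\}\Big].$$
It follows that, for $1\le j\le k$,
$$(Y_{\widetilde k+j}-r)_+^2\le x^2+4r^3\log(M/j).$$
The sum of these bounds is at most
$$k\{x^2+4r^3\log(eM/k)\}=k\{4L-x^2+O(\eta)L\}.$$
Since $4L-x^2=2\psi$ and $\|X_D\|^2\le\sum_{j\le k}Y_{\widetilde k+j}^2$, the triangle inequality gives (23). ∎

## 7. Proof of Theorem 2.5

We use two consequences of (2). The second relies on $\operatorname{pen}\ge0$:
$$\operatorname{crit}(J_j)-\operatorname{crit}(\emptyset)\le\operatorname{pen}(j)-\frac{njY_j^2}{2R_0},\qquad\frac n2\log\Big(1-\frac{\|X_{\widehat J}\|^2}{R_0}\Big)\le\operatorname{crit}(J_j)-\operatorname{crit}(\emptyset).\tag{26}$$

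### 7.1. Proof of part (i)

Choose $v,w\in(0,1)$ with $c_1(1+wv)<2(1+v)$. Draw the $m_i$ independently, from $\mathcal N(0,v)$ with probability $w$ and equal to zero otherwise. This law is $\beta$-shrinking with $\beta=(1-v)/(1+v)$.

Let $q_t=\mathrm{pr}(|X_1|\ge t)$. As $\log(1/q_t)\sim t^2/\{2(1+v)\}$, we can fix $t$ such that $q_t<1/2$ and
$$\frac{t^2}{1+wv}>\frac{c_1\log(1/q_t)+c_2}{1-q_t}.$$
Apply (26) with $j=N(t)$. By the law of large numbers, there is $c'>0$ such that $\|X_{\widehat J}\|^2\ge c'n$ with probability tending to one.

As in Section 4.1, (6) gives $P\ge n+\|m\|^2+\beta\|X_{\widehat J}\|^2-\xi$, with $\mathrm E\xi^2=O(n)$. By (5),
$$\mathrm E\,\mathcal K(\widehat J)\ge(1-o(1))\frac n2\log(1+wv+\beta c').$$
On the other hand, $\mathrm EB_0\le\frac n2\log(1+wv)$. Any $A>1$ close enough to one gives the result. ∎

### 7.2. Proof of part (ii)

Suppose that $p_n\le ckL/2$ along a subsequence, where $2<c<\min(8\alpha,4)$. Fix $c'$ with $c<c'<\min(8\alpha,4)$. Here $L$ is of order $\log n$.

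Put $T_i=\{2\operatorname{pen}(i)/i\}^{1/2}$. If $\widehat k\ge1$, $R_0\sim n$ and $\|X_{\widehat J}\|^2=o(n)$, then the inequality $\operatorname{crit}(\widehat J)\le\operatorname{crit}(\emptyset)$ gives
$$T_{\widehat k}^2\le(1+o(1))\|X_{\widehat J}\|^2/\widehat k .\tag{27}$$

**First step: the penalty is small somewhere.** Let $m$ have $k$ components equal to $\sqrt{c'L}$, the others being zero. Then $B_k=0$, so $\mathrm E\,\mathcal K(\widehat J)\le ckL/2$. Fix an integer $C\ge5$ with $(1-1/C)c'>c$.

If $\widehat k<k/C$, the squared error is at least $(1-1/C)c'kL$. With probability tending to one, $N(\sqrt L)\ge Ck$, and then $\widehat k>Ck$ makes the squared error at least $4kL$. By (5) and Markov's inequality, $\mathrm{pr}(k/C\le\widehat k\le Ck)$ stays bounded away from zero.

For $y=\sqrt{c'L}+L^{1/4}$ we have $\mathrm E\sum_i(X_i^2-y^2)_+=o(k)$, because $c'>2$. So $\|X_{\widehat J}\|^2\le\widehat ky^2+o(k)$ with probability tending to one. By (27), there is an integer $j_1\in[k/C,Ck]$ with $T_{j_1}^2\le(c'+o(1))L$.

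**Second step: a mean adapted to the penalty.** Choose $b\in(c',4)$ with $2c'/b^2<\alpha$, and then $\rho\in(1-2/b,1/2)$. Let $j$ minimise $\log i+T_i^2/b$ over $j_1\le i\le k_n$, and put $T=T_j$. Then $T\le T_{j_1}$, and for some fixed $\delta>0$,
$$je^{T^2/b}\le ne^{-4\delta L}.$$

Let $\eta\in(0,\delta)$ be a small constant. If $T^2\le\delta L$, take $m=0$. Otherwise let $m$ have $M$ components equal to $a$ and the others equal to zero, where
$$a=(1-2/b)T,\qquad M=\big\lceil j\exp\{(T-a)^2/2+\eta L\}\big\rceil .$$
As $(T-a)^2/2=2T^2/b^2$, we have $M\le2ne^{-3\delta L}$. For small $\eta$ we also have $M\le je^{(\alpha-\eta)L}$. In both cases,
$$\|m\|^2+jL=o(n),\qquad(A-1)B_0=o(j).\tag{28}$$

We work on an event of probability $1-O(n^{-2})$ on which $R_0\sim n$, $Y_1^2=O(L)$, and the bounds of Lemma 9.3 hold, both for all indices and for the support of $m$.

In both cases, $\mathrm EN(\sqrt{T^2+\eta L})\ge je^{\eta L/3}$. Thus $Y_j^2\ge T^2+\eta L$, and (26) yields
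$$\|X_{\widehat J}\|^2\ge\eta jL/2 .\tag{29}$$

**Third step: the selected coordinates increase the error.** We claim that
$$\|m_{\widehat J}\|\le\rho\|X_{\widehat J}\|.\tag{30}$$
Suppose not. Then $m\ne0$ and $\|X_{\widehat J}\|^2=o(n)$. Put $y^2=\|X_{\widehat J}\|^2/\widehat k\ge R_0/n$, and let $M'$ be the number of selected non-zero components. Since $M'a^2>\rho^2y^2\widehat k$, we have
$$y<a/\rho<T,\qquad\widehat k=O(LM').\tag{31}$$
In particular $y<Y_j$, so $\widehat k>j$.

Let $z=\max(Y_{\widehat k},a)\le a/\rho$. For every $t\ge a$, we have $\mathrm EN(t+L^{1/4})\le2e^{-\sqrt L/2}\,\mathrm EN(t)$. Since $N(z)\le\widehat k$, Lemma 9.3 gives $N(z+L^{1/4})=o(\widehat k)$, and so $y^2\le z^2+o(L)$. By (27) and the definition of $j$,
$$\widehat k\ge j\exp\{(T^2-z^2)/b-o(L)\}.$$
We also have $M'\le2Me^{-(z-a)^2/2}+\log^2n$. This is trivial if $z=a$, and follows from Lemma 9.3 otherwise.

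The choice of $a$ gives the identity
$$\frac{T^2-z^2}b+\frac{(z-a)^2-(T-a)^2}2=\Big(\frac12-\frac1b\Big)(T-z)^2 .$$
Because $z\le(1-2/b)T/\rho$ and $T^2>\delta L$, the right-hand side is at least $3\eta L$ when $\eta$ is small. Hence
$$M'/\widehat k\le e^{-\eta L}+(\log^2n)/\widehat k=o(1/L).$$
This contradicts (31) and proves (30).

By (6), (29) and (30),
$$\|m-X_{\widehat J}\|^2\ge\|m\|^2+(1-2\rho)\eta jL/2 .$$
With (5) and (28), this gives $\mathrm E\,\mathcal K(\widehat J)-A\,B_0\ge c''jL$ for some $c''>0$. Since $j\ge k/C$ and $L\to\infty$, this contradicts (7). ∎

## 8. Proof of Theorem 2.6

Under the priors of Section 4, $\mathrm E\|m_{J^c}\|^2=ns$ and $(A-1)ns\le k$. The lower bound then follows from $P\ge V$ and (9).

For the upper bound, (12) and (13) give $\mathrm E(P-n)^2\le\kappa n^2\sigma^4$. This covers the case $k>n/8$ and the event $\Omega^c$. For $k\le n/8$, (19) and (20) give, on $\Omega$,
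$$P-n\le\|m_{J^c}\|^2+U+2k+2W .$$
By (10), $\mathrm EU\le\sigma^2k(\sqrt{c_1L+\kappa}+1)^2$, which completes the proof. ∎

## 9. Useful lemmas

**Lemma 9.1.** *Let $h,\rho>0$ and $0<\gamma<\rho h$. Let $t_0$ be large enough, depending only on these numbers. For all $n$ and $m$ there is a variable $W\ge0$ with $\mathrm EW\le1$ such that, for all $t\ge t_0$,*
$$\sum_i\varepsilon_i^2\,\mathbb 1\{|X_i|\ge t,\ \varepsilon_i\operatorname{sign}(X_i)\ge\rho t\}\le e^{-\gamma t}N(t-h)+W .$$

*Proof.* Choose $h'<h$ and $\gamma'$ with $\gamma<\gamma'<\rho h'$, and put $\Delta=h-h'$. Let $u$ belong to the grid $t_0+\Delta\mathbb N$, and let $V_i$ be the $i$th summand at $t=u$. For $z\ge\rho u$,
$$z^4\phi(z)=z^4e^{-h'z+h'^2/2}\phi(z-h')\le e^{-\gamma'u}\phi(z-h').$$
Integrating on each side of the origin gives
$$\mathrm EV_i\le\mathrm EV_i^2\le e^{-\gamma'u}\,\mathrm{pr}(|X_i|\ge u-h').$$

Put $\omega=e^{-\gamma(u+\Delta)}$, $\nu=\mathrm EN(u-h')$ and $Z_u=\sum_iV_i-\omega N(u-h')$. This is a sum of independent terms, with
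$$\mathrm EZ_u\le-\omega\nu/2,\qquad\operatorname{Var}Z_u\le(e^{-\gamma'u}+\omega^2)\nu .$$
The inequality $x_+\le(x+b)^2/(4b)$, used with $b=-\mathrm EZ_u$, gives $\mathrm E(Z_u)_+\le(e^{-\gamma'u}/\omega+\omega)/2$. These bounds decrease geometrically along the grid. So $W=\sum_u(Z_u)_+$ has mean at most one when $t_0$ is large.

For $u\le t<u+\Delta$, the sum in the statement is at most $\sum_iV_i$, and $\omega N(u-h')\le e^{-\gamma t}N(t-h)$. The lemma follows. ∎

**Lemma 9.2.** *If $t_0$ is large enough, depending only on $h$, the event (16) satisfies $\mathrm{pr}(\Omega^c)\le\kappa e^{-n/\kappa}$. Moreover, $\mathrm E(n/R_{k_n})^4$ is bounded by an absolute constant for $n\ge20$.*

*Proof.* Gaussian concentration of the norm handles the first two conditions in (16). Bernstein's inequality handles the third, once $\mathrm E\varepsilon_1^2\mathbb 1\{\varepsilon_1^2>t_0\}\le1/(2t_0)$.

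Each $|X_i|$ is stochastically larger than $|\varepsilon_i|$, and Chernoff's bound gives $\mathrm{pr}(\chi_d^2\le\lambda d)\le(e\lambda)^{d/2}$ for $\lambda<1$. A union bound over the sets of size $d=n-k_n\ge n/2$ gives, for $x\le1/100$,
$$\mathrm{pr}(R_{k_n}\le xn)\le2^n(2ex)^{n/4}=(32ex)^{n/4}.$$
As $32e<100$, this handles the fourth condition. It also gives the moment bound when $n/4\ge5$.

Finally, choose $b$ with $\mathrm E\min(\varepsilon_1^2,b)>h^2$. We have $R_j\ge\sum_i\min(X_i^2,b)-jb$. For large $t_0$, Hoeffding's inequality handles the last condition. ∎

**Lemma 9.3.** *Let $N'(t)$ count the indices $i$ in a fixed set for which $|X_i|\ge t$, and let $\nu(t)=\mathrm EN'(t)$. With probability $1-O(n^{-2})$, for all $t\ge0$,*
$$\nu(t)/2-\log^2n\le N'(t)\le2\nu(t)+\log^2n .$$

*Proof.* We have $\mathrm Ee^{\pm N'(t)}\le\exp\{(e^{\pm1}-1)\nu(t)\}$. So each of the events $N'(t)\ge2\nu(t)+y$ and $N'(t)\le\nu(t)/2-y$ has probability at most $e^{-y}$. Apply this with $y=\log^2n-2$ at the points where $\nu(t)$ is a positive integer. There are at most $n$ such points, and monotonicity extends the bounds to all $t$. ∎

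## References

[1] F. Abramovich, Y. Benjamini, D.L. Donoho and I.M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** (2006) 584–653.

[2] Y. Baraud, C. Giraud and S. Huet, Gaussian model selection with an unknown variance. *Ann. Statist.* **37** (2009) 630–672.

[3] L. Birgé and P. Massart, Gaussian model selection. *J. Eur. Math. Soc.* **3** (2001) 203–268.

[4] L. Birgé and P. Massart, Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields* **138** (2007) 33–73.

[5] D.L. Donoho and I.M. Johnstone, Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** (1994) 425–455.

[6] C. Giraud, Mixing least-squares estimators when the variance is unknown. *Bernoulli* **14** (2008) 1089–1107.

[7] S. Huet, Model selection for estimating the non zero components of a Gaussian vector. *ESAIM: PS* **10** (2006) 164–183.

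[8] I.M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University (2019), Chapter 8.

[9] G. Leung and A.R. Barron, Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** (2006) 3396–3410.

[10] P. Rigollet and A.B. Tsybakov, Sparse estimation by exponential weighting. *Statist. Sci.* **27** (2012) 558–575.

[11] R. Tibshirani and K. Knight, The covariance inflation criterion for adaptive model selection. *J. R. Statist. Soc. B* **61** (1999) 529–546.

[12] R.J. Tibshirani, Degrees of freedom and model search. *Statist. Sinica* **25** (2015) 1265–1296.

[13] Z. Wu and H.H. Zhou, Model selection and sharp asymptotic minimaxity. *Probab. Theory Relat. Fields* **156** (2013) 165–191.
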